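# CLOSING THE RETEST BRACKET WITH THE AGREEMENT CURVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A predictor beats copying a person's last answer only by anticipating a departure from it. We ask how much room for such anticipation is left by the agreement curve, the retest agreement as a function of the time between two answers. If a person's latent state follows a stationary reversible Markov chain, this curve is a mixture of geometric decays. We prove that when all of them have time constants of at least $T$ occasions, no predictor, even one that knows the state, lowers the error of copying by more than a share $e^{1-T}$, for any number of states and options. On such curves the known upper ends from two and three occasions can leave shares of about $1/2$ and $1/(2T)$. The exponential order is exact, since for every $T$ we construct a population in which the share is at least $e^{-CT}$. The bound extends to alarms for departures, to panels with finitely many waves and to noisy answers. Without reversibility it acquires a term linear in the irreversibility of the dynamics, and this term is sharp up to a constant.

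## 1 INTRODUCTION

In panels and sequential experiments a predictor sees each of a person's answers before it predicts the next. Anonymous (2026) scores many predictors in this closed loop and finds that on two survey panels none exceeds copying the earlier answer by more than 1.2 points. That paper places the best attainable accuracy in a retest bracket. For an item with $k$ options and retest agreement $a$, the bracket runs under stable propensities from $a$ to

$$g_k(a)=\tfrac1k\big(1+\sqrt{(k-1)(ka-1)}\big),$$

and a third occasion lowers the upper end under a linear model of drift. The room inside the bracket consists of the answers on which a person departs from the earlier one, and predicting those is left open.

Departures differ in how long they last. A slip is undone on the next occasion, whereas a change of mind persists, and the agreement curve records the difference: slips make it drop once, and lasting changes make it keep falling. We ask whether the shape of this curve limits the ability to *anticipate* a departure. It is not evident that it should. The curve averages over persons and states, so it might hide rare states from which a lasting change is nearly certain.

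For reversible dynamics it can hide only exponentially few. Among populations whose curve has no time constant below $T$, the largest share by which any predictor lowers the error of copying is $e^{-\Theta(T)}$. We prove three results.

- **An upper end from the whole curve.** A component of the curve with time constant $\tau$ enters the gain over copying with a weight exponentially small in $\tau$, Theorem 1. The drift may be nonlinear and may differ between persons.
- **Sharpness.** No finite time constant forces copying to be optimal, and the exponential order is attained on a binary item, Theorem 2.
- **The role of irreversibility.** A gain well above that order requires a proportional asymmetry between the dynamics and their time reversal, and such an asymmetry can produce it, Theorem 3.

## 2 RELATED WORK

**Ceilings from repeated answers.** The upper end $g_k$ is the inequality of Cover & Hart (1967). Anonymous (2026) applies it to retests and extends it to three occasions in the manner of Heise (1969), and these are the closest results to ours. Ahn et al. (2026) give a retest ceiling for explained variance, and Ushio et al. (2026) estimate optimal error rates and ranking performance from soft labels. None of these bounds uses the decay of agreement beyond three occasions.

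**Hidden Markov processes.** Sharan et al. (2018) show that a short window of observations predicts almost as well as the whole past when past and future share little information. We place no bound on that information, and our predictor may see the state. Hammond et al. (2012) deduce from the fast decay of pairwise correlations that long stays in a set are rare, using the identity between the variance of a forecast and the correlation at twice its horizon for reversible chains. We deduce from slow decay that states with a likely exit are rare. Skinner & Dunkel (2021) bound hidden irreversibility from waiting times, and Theorem 3 gives a bound of that kind from predictive accuracy.

**Functions with bounded spectrum.** Integrating a Markov semigroup against a signed measure is how Eskenazis & Ivanisvili (2020) prove Bernstein–Markov inequalities on the Hamming cube, extending Filmus et al. (2016). Our upper bound uses this device with a measure that needs no structure of the spectrum. The scale $e^{-cT}$ is also the one that Borwein et al. (1999) found for power series with bounded coefficients that are small on $[1-1/T,1]$. Such extremal functions do not supply a population. Our lower bound needs a reversible chain and a two-valued observable whose fast components vanish exactly, and constructing them is most of the work.

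## 3 CLOSED-LOOP PREDICTION OVER MANY OCCASIONS

**States and predictors.** Fix an item with $k\ge2$ options. The state $\theta_t$ of a random person on occasion $t$ is a stationary Markov chain on a standard Borel space, with transition operator $P$, and the answer $Y_t$ is a function of $\theta_t$. The state may hold permanent traits, propensities and answers to other items, and the chain need not be ergodic.

A predictor of $Y_1$ sees information $X$ that contains $Y_0$ and is conditionally independent of $Y_1$ given $\theta_0$. For example, $X$ may be the whole history of states up to occasion 0. A *departure* is the event $Y_1\ne Y_0$.

**The gain over copying.** The agreement curve is $a_t=\Pr(Y_t=Y_0)$, with $a_0=1$, and copying has accuracy $a_1$. An oracle that knows $\theta_0$ gains

$$G=\mathbb E\max_j\Pr(Y_1=j\mid\theta_0)-a_1 .$$

By conditional independence, the best accuracy $\mathrm{acc}^\star$ attainable from $X$ satisfies $a_1\le\mathrm{acc}^\star\le a_1+G$.

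**Assumption 1** (Reversible dynamics)**.** The pairs $(\theta_0,\theta_1)$ and $(\theta_1,\theta_0)$ have the same law.

The assumption covers stable propensities and persons who repeat their last answer at individual rates and otherwise answer afresh. It also covers answers drawn from a propensity that follows any stationary reversible chain.

**Time constants.** Write $L=I-P$, and let $\mathbf y(\theta)\in\mathbb R^k$ be the indicator vector of the answer. Operators act on each coordinate, and $|\cdot|$ is the Euclidean norm. Under Assumption 1, $L$ is self-adjoint with spectrum in $[0,2]$. Every bounded vector-valued $f$ thus has a spectral measure $\sigma_f$, with $\mathbb E\langle f,\varphi(L)f\rangle=\int\varphi\,d\sigma_f$ for continuous $\varphi$. For $\sigma=\sigma_{\mathbf y}$,

$$a_t=\int_{[0,2]}(1-x)^t\,\sigma(dx),\qquad 1-a_1=\int x\,\sigma(dx).\tag{1}$$

The curve gives all moments of the probability measure $\sigma$ and therefore determines it. We call $1/x$ the time constant of the component $x$, and we call the curve *$T$-slow* if $\sigma$ is supported on $[0,1/T]$.

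## 4 AN UPPER END FROM THE AGREEMENT CURVE

**Theorem 1** (Exponential upper end)**.** *Under Assumption 1, for every $c\in[0,1)$,*

$$G\le\frac1{1-c}\int x^2e^{-c/x}\,\sigma(dx),$$

*where the integrand is zero at $x=0$. If the curve is $T$-slow with $T\ge1$, then*

$$a_1\le\mathrm{acc}^\star\le a_1+e^{1-T}(1-a_1).$$

*Proof sketch.* The oracle beats copying only at states where $L\mathbf y$ is large. Forecasts at all horizons are probability vectors, so adding a signed combination of them with small total weight leaves $L\mathbf y$ large at those states. A theta function supplies a combination that cancels the slow components of $L\mathbf y$ up to an exponentially small remainder. By reversibility, the curve gives the mean square of that remainder. Appendix A has the proof and those of the corollaries. □

**Reading the bound.** Take $a_t=1-\alpha+\alpha(1-1/T)^t$ with small $\alpha$. Since $g_k'(1)=1/2$, the upper end $g_k(a_1)$ allows the error of copying to fall by about one half. For stationary answers, the three-occasion upper end of Anonymous (2026, Proposition 6) reduces to $g_k(a_2)$, which allows a share of about $1/(2T)$. At $T=10$ these shares are 50% and 5%, whereas Theorem 1 allows less than 0.013%.

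**Alarms.** A predictor may flag departures without aiming at accuracy. An alarm is an event determined by $X$. Its precision is the probability of a departure given the alarm, and its recall is the probability of the alarm given a departure.

**Corollary 1** (Precision and recall)**.** *Under Assumption 1 and for a $T$-slow curve, an alarm with precision $p\ge1/T$ has recall at most $2pT\,e^{2-2pT}$.*

Departures can still be ranked well. If most persons never change and a few flip a binary answer with probability $1/(2T)$, knowing who is who gives an area under the ROC curve near 1 and no gain in accuracy.

**Finitely many waves.** The next form needs no hypothesis on time constants and uses only $m+1$ occasions.

**Corollary 2** (Finite panels)**.** *Under Assumption 1, for every integer $m\ge3$,*

$$\mathrm{acc}^\star\le a_1+(m-1)!\sum_{t=0}^m(-1)^t\binom mt a_t .$$

**Noisy answers.** Suppose that $\theta_t=(\xi_t,Y_t)$, where $\xi_t$ is a stationary reversible chain and, given this chain, the answers are drawn independently from propensities $\pi(\xi_t)$. Then $a_t=\int(1-x)^t\sigma_\pi(dx)$ for $t\ge1$, and the noise adds an atom at $x=1$ to $\sigma$. An oracle can now beat copying by naming the current modal answer $j^\star$ of $\pi(\xi_0)$, and anticipation is what it gains beyond that. Let $M$ be the gap between the two largest entries of $\pi(\xi_0)$.

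**Corollary 3** (Drift under noise)**.** *If $\sigma_\pi$ is supported on $[0,1/T]$, then for every $\gamma\ge1/T$,*

$$\mathrm{acc}^\star-\Pr(Y_1=j^\star)\le\mathbb E(\gamma-M)_++T^{-1}e^{1-\gamma T}.$$

Only persons within $\gamma$ of indifference contribute to the first term.

## 5 THE EXPONENTIAL ORDER IS SHARP

If persons repeat their answer with probability $1-1/T$ and otherwise answer afresh, copying is exactly optimal once $T\ge2$. One might therefore expect a threshold beyond which the bracket always closes. There is none.

**Theorem 2** (Sharpness)**.** *There is an absolute constant $C$ with the following property. For every $T\ge1$, some finite reversible chain with a binary answer has a $T$-slow curve and a state of probability at least $8e^{-CT}$ from which a departure has probability at least $9/16$. Hence $G\ge e^{-CT}$, and*

$$e^{-CT}\le\sup\frac{G}{1-a_1}\le e^{1-T},$$

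*where the supremum is over reversible populations with a $T$-slow curve and $a_1<1$.*

*Proof sketch.* The person repeats the last answer until memory lapses, and a hidden birth-and-death chain sets the rate of lapses. This chain is an imprecise clock with $O(T)$ states, whose $j$th tick lasts about $j^3/T^2$. We build an entire function that is close to $t^{-3}$ on a long interval and has very small derivatives of order about $T$, and we transfer it to the states of the clock. The resulting vector is positive and so close to the slow eigenvectors that its projection onto them is still positive. A Doob transform turns the projection into rates of lapse. Appendix B has the proof. □

A predictor attains this gain from $Y_0$ and one further bit, whether the clock is in its first state.

**Alarms and finite panels.** For $1/T\le p\le1/2$, take the chain of Theorem 2 for $2pT$ and replace $P$ by $(1-2p)I+2pP$. Its curve is $T$-slow, and the distinguished state is an alarm with precision at least $p$ and recall at least $e^{-2CpT}$. The exponent in Corollary 1 thus has the right order.

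For $T=m$, the sum in Corollary 2 equals $\int x^m d\sigma\le m^{-m}$ while $G\ge e^{-Cm}$. The factor $(m-1)!$ is therefore optimal up to a factor exponential in $m$.

## 6 WHEN THE ASSUMPTION FAILS

Let $Q$ and $\tilde Q$ be the laws of $(\theta_0,\theta_1)$ and $(\theta_1,\theta_0)$. We measure irreversibility by their squared Hellinger distance,

$$\mathcal I=1-\int\sqrt{dQ\,d\tilde Q}.$$

It vanishes exactly under Assumption 1 and is at most half the entropy production $\mathrm{KL}(Q\,\|\,\tilde Q)$.

**Theorem 3** (Irreversible dynamics)**.** *There are absolute constants $c,C>0$ such that every stationary chain whose curve has the form (1) for a probability measure $\sigma$ satisfies*

$$G\le2\int x^2e^{-c/x}\,\sigma(dx)+C\,\mathcal I .$$

*For every $T\ge1$, some chain with four states has a $T$-slow curve, $G=(1-a_1)/4>0$ and $\mathcal I\le6G$.*

*Proof sketch.* We apply a signed combination of forecasts both forward and backward in time. The curve gives the inner product of the two results, and $\mathcal I$ bounds their squared distance. In the example, a warning signal precedes half of the departures. Appendix C has the proof. □

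## 7 DISCUSSION

**Implications.** Two items with the same retest agreement can leave very different room above copying, and agreement at longer lags can tell them apart. Under reversible dynamics, almost all of that room comes from the fast part of the curve. If a predictor that uses only the past clearly beats copying on a stationary item with a slow curve, every Markov model of the person that includes the predictor's inputs is irreversible, and Theorem 3 bounds by how much.

**Limitations.** The constant in Theorem 2 is large, and we do not determine the best constant in the exponent. We analyze no new data. The agreements that Anonymous (2026) reports for the General Social Survey, 0.649 and 0.662 at one lag and 0.633 at two, show mostly fast disagreement, so the relevant statement there is Corollary 3, whose hypothesis three waves cannot verify. Corollary 2 avoids such hypotheses but amplifies sampling error as $m$ grows. Stationarity excludes most learning tasks, and our condition on $X$ excludes answers from the current wave that reveal a change that has already happened. Reversibility cannot be verified from the item's answers alone, since in the example of Theorem 3 they form a reversible chain.

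**Conclusion.** Under reversible dynamics, the best possible gain from anticipating change falls exponentially in the shortest time constant of the agreement curve, and in the worst case no faster.

## A PROOFS FOR SECTION 4

A *filter of weight $c$* is a function $q(x)=x+\int e^{-tx}\nu(dt)$, where $\nu$ is a signed measure on $[0,\infty)$ with total mass zero and total variation at most $c$. For $\beta>0$, the function $\beta q(x/\beta)$ is then a filter of weight $\beta c$.

### A.1 TWO LEMMAS ON FILTERS

**Lemma 1.** *For every $c\ge0$ there is a filter of weight $c$ with $0\le q(x)\le\sqrt2\,x\,e^{-c/(2x)}$ for all $x>0$.*

*Proof.* For $c=0$ take $q(x)=x$. By scaling it remains to treat $c=2$. Poisson summation gives

$$\vartheta(y):=\sum_{n\in\mathbb Z}(-1)^ne^{-\pi^2n^2y/4}=\frac4{\sqrt{\pi y}}\sum_{j\ge0}e^{-(2j+1)^2/y}>0 .$$

Integrating the first series term by term,

$$q(x):=\int_0^x\vartheta(y)\,dy=x-\frac23+\frac8{\pi^2}\sum_{n\ge1}\frac{(-1)^{n+1}}{n^2}e^{-\pi^2n^2x/4}.$$

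This is a nonnegative filter of weight $2/3+4/3=2$.

For $y\le1$ the second series gives $\vartheta(y)\le2\sqrt2\,y^{-1/2}e^{-1/y}\le\sqrt2(1+1/y)e^{-1/y}$. The right side is the derivative of $\sqrt2\,ye^{-1/y}$, which proves the bound for $x\le1$.

For $x\ge1$ the alternating series gives $q(x)\le x-2/3+(8/\pi^2)e^{-\pi^2/4}\le x-1/2$. Since $(1-z/2)e^z\le e/2<\sqrt2$ for $z=1/x\in(0,1]$, the bound follows. □

For a function $f$ with values in the probability simplex, put

$$D_f=\max_j(Lf)_j-\min_j(Lf)_j .$$

**Lemma 2.** *Let $q$ be a filter of weight $c$ and $v=q(L)f=Lf+\int e^{-tL}f\,\nu(dt)$. With or without reversibility, at every state and for every $\gamma>c$,*

$$|v_j-(Lf)_j|\le\frac c2,\qquad (D_f-c)_+^2\le2|v|^2,\qquad (D_f-\gamma)_+\le\frac{|v|^2}{2(\gamma-c)}.\tag{2}$$

*If $j^\star$ is a largest coordinate of $f$ and exceeds the others by at least $M$, then*

$$\max_j(Pf)_j-(Pf)_{j^\star}\le(D_f-M)_+ .\tag{3}$$

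*Proof.* The operator $e^{-tL}=e^{-t}\sum_n t^nP^n/n!$ is Markov, so each coordinate of $e^{-tL}f$ is within $1/2$ of $1/2$. As $\nu$ has mass zero, this gives the first inequality. It implies $D_f\le\max_jv_j-\min_jv_j+c\le\sqrt2|v|+c$, which gives the second. The third follows from $(D-c)^2\ge4(D-\gamma)(\gamma-c)$. Finally, for $j\ne j^\star$,

$$(Pf)_j-(Pf)_{j^\star}=f_j-f_{j^\star}+(Lf)_{j^\star}-(Lf)_j\le D_f-M.\qquad\square$$

For $f=\mathbf y$ we have $j^\star=Y_0$ and $M=1$, so (3) gives

$$G\le\mathbb E(D_{\mathbf y}-1)_+ .\tag{4}$$

### A.2 THE UPPER END AND ITS COROLLARIES

Under Assumption 1, the filter of Lemma 1 satisfies

$$\mathbb E|q(L)f|^2=\int q^2\,d\sigma_f\le2\int x^2e^{-c/x}\,\sigma_f(dx).\tag{5}$$

*Proof of Theorem 1.* The first claim follows from (4), the third inequality of (2) with $\gamma=1$, and (5).

If $\sigma_f$ is supported on $[0,1/T]$, then $xe^{-c/x}\le e^{-cT}/T$ on its support. For $\gamma\ge1/T$, taking $c=\gamma-1/T$ in (2) and (5) therefore gives

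$$\mathbb E(D_f-\gamma)_+\le e^{1-\gamma T}\int x\,\sigma_f(dx).\tag{6}$$

With $f=\mathbf y$ and $\gamma=1$, the second claim follows from (1) and (4). □

*Proof of Corollary 1.* The probability $s$ of a departure given $\theta_0$ is coordinate $Y_0$ of $L\mathbf y$. By the first inequality of (2) and by (5),

$$\mathbb E(s-c/2)_+^2\le(2/T)\,e^{-cT}(1-a_1).$$

For an alarm $E$, conditional independence gives $\mathbb E[s\mid E]=p$. With $c=2(p-1/T)$, Jensen's inequality bounds the left side below by $\Pr(E)/T^2$. The recall is $p\Pr(E)/(1-a_1)$, and the claim follows. □

*Proof of Corollary 2.* Write $D=D_{\mathbf y}$. By (2) and (5), $\mathbb E(D-c)_+^2\le4\int x^2e^{-c/x}d\sigma$ for all $c>0$. Multiplying by $c^{m-3}$ and integrating over $c$ gives

$$\frac{2\,\mathbb ED^m}{m(m-1)(m-2)}\le4(m-3)!\int x^m\,d\sigma .$$

The maximum of $(D-1)/D^m$ over $D>0$ is $(1-1/m)^{m-1}/m\le1/(2m)$. By (4), $G\le(m-1)!\int x^md\sigma$. Expanding $x^m=(1-(1-x))^m$ and using (1) completes the proof. □

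*Proof of Corollary 3.* The law of $Y_1$ given $\theta_0$ is $P\pi$. Apply (3) to $f=\pi$ and use $(D_\pi-M)_+\le(\gamma-M)_++(D_\pi-\gamma)_+$. Then apply (6), noting that $\int x\,d\sigma_\pi\le\mathbb E|\pi|^2/T\le1/T$. □

## B PROOF FOR SECTION 5

Notation in this appendix is local. The letters $C$ and $c$ denote positive absolute constants whose values may change. We fix absolute constants $K$, $B$ and $S$ in that order, and other constants depend on each only after it is fixed. The integer $m$ is sufficiently large, and $t_0=10^4$.

### B.1 AN ENTIRE FUNCTION CLOSE TO A POWER

**Lemma 3.** *There is an entire function $F$, real on the real axis, such that for $t_0\le t\le m^2$, $\ell(t)^2=t^{7/4}m^{-1/2}$ and all $n\ge1$,*

$$|t^3F(t)-1|\le\frac1{10},\qquad |F^{(n)}(t)|\le t^{-3}\Big(\frac{C_1\sqrt n}{\ell(t)}\Big)^n,\qquad |F^{(n)}(t_0)|\le\frac{C_1^n}{n!},\tag{7}$$

*where $C_1$ is an absolute constant.*

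*Proof.* We use a product of the kind introduced by Ingham (1934). With $\operatorname{sinc}z=(\sin z)/z$ and $r_n=m^{1/3}n^{2/3}$, let

$$\Phi(z)=\operatorname{sinc}(z)\prod_{n=1}^m\operatorname{sinc}(z/r_n),\qquad F(z)=\Big(\frac{1-\Phi(\sqrt z)}z\Big)^3 .$$

Since $\Phi$ is even and $\Phi(0)=1$, the function $F$ is entire. For $t\ge t_0$ we have $|\Phi(\sqrt t)|\le1/100$, which gives the first bound.

We have $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}\min\{1,1/|z|\}$ and $\sum_n1/r_n\le3$. Hence $|\Phi(z)|\le e^{4|z|}$ and, using the maximum principle for $|z|\le1$,

$$|F(z)|\le Ce^{12\sqrt{|z|}}.\tag{8}$$

Cauchy's estimate on the circle of radius $n^2$ about $t_0$ gives $|F^{(n)}(t_0)|\le n!\,n^{-2n}C^n\le C^n/n!$, the third bound.

Counting the factors with $r_n\le|\zeta|/e$ shows that for $|\zeta|\le em$,

$$|\Phi(\zeta)|\le\exp\big(4|\operatorname{Im}\zeta|+1-(|\zeta|/e)^{3/2}m^{-1/2}\big).\tag{9}$$

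Write $\ell=\ell(t)$. We claim that for every complex $z$,

$$|F(t+z)|\le Ct^{-3}e^{C|z|^2/\ell^2}.\tag{10}$$

If $|z|\le t/2$, the principal root $\zeta=\sqrt{t+z}$ satisfies $|\operatorname{Im}\zeta|\le|\zeta-\sqrt t|\le|z|/\sqrt t$ and $\sqrt{t/2}\le|\zeta|\le em$. The exponent in (9) is then at most

$$1+\frac{4|z|}{\sqrt t}-\frac{\ell^2}{8t}\le1+\frac{32|z|^2}{\ell^2},$$

and $|t+z|\ge t/2$ gives (10).

If $|z|>t/2$, then (8) gives $t^3|F(t+z)|\le Ce^{C\sqrt{|z|}}$. Also $t\le m^2$ implies $\ell^2\le t^{3/2}\le(2|z|)^{3/2}$, so $\sqrt{|z|}\le3|z|^2/\ell^2$, and (10) holds again.

Cauchy's estimate applied to (10) with radius $\ell\sqrt n$ gives the second bound. □

### B.2 THE CLOCK

Let $K\ge4$ be an integer, $J=Km$ and $\delta_j=(j+1)^3/(K^4m^2)$. On sequences indexed by $j\ge0$ define

$$(A\phi)_j=\delta_j^{-1}\big[(\phi_j-\phi_{j+1})+\tfrac12(\phi_j-\phi_{j-1})\big],\qquad\phi_{-1}:=\phi_0 .$$

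Let $A_j$ be its block on the indices $0,\dots,j-1$, which corresponds to setting $\phi_j=0$. This block is self-adjoint for the weights $\mu_i=2^i\delta_i$. It is positive definite, because its quadratic form is $\sum_{i<j}2^i(\phi_i-\phi_{i+1})^2$. Solving for the differences $\phi_i-\phi_{i+1}$ gives

$$(A_j^{-1})_{il}=\delta_l\sum_{n=\max(i,l)}^{j-1}2^{l-n}\le2\cdot2^{-(i-l)_+}\delta_l .\tag{11}$$

Put $\tau_j=\operatorname{tr}A_j^{-1}$, with $\tau_0=0$, and $t_j=t_0+\tau_j$. By (11), $\tau_{j+1}-\tau_j=\sum_{l\le j}2^{l-j}\delta_l$, so

$$\delta_j\le t_{j+1}-t_j\le2\delta_j,\qquad\frac{j^4}{4K^4m^2}\le\tau_j\le\frac{j^2(j+1)^2}{2K^4m^2}.\tag{12}$$

In particular $t_{j+1}\le Ct_j$ and $2t_0\le t_J\le m^2$. For $j\ge1$, (11) and (12) also give

$$V_j:=\operatorname{tr}A_j^{-2}\le4\sum_{i,l<j}2^{-|i-l|}\delta_i\delta_l\le\frac{12j^7}{K^8m^4}\le\frac{136}K\,\ell(t_j)^2 .\tag{13}$$

Let $(p_j(\lambda))_{j\ge0}$ be the solution of $Ap=\lambda p$ with $p_0=1$. Then $p_j$ is a polynomial of degree $j$ with $p_j(0)=1$, and it vanishes exactly at the eigenvalues of $A_j$. These are simple, because an eigenvector is determined by its first entry. Hence

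$$p_j(-z)=\prod_{i=1}^j(1+\kappa_iz),$$

where the $\kappa_i>0$ are the eigenvalues of $A_j^{-1}$. They satisfy $\sum\kappa_i=\tau_j$ and $\sum\kappa_i^2=V_j$.

### B.3 TRANSFERRING THE FUNCTION TO THE CLOCK

With $\partial$ denoting differentiation, define $u_j=\big(p_j(-\partial)F\big)(t_0)$ for $j\ge0$.

**Lemma 4.** *For a sufficiently large absolute constant $K$ and all $0\le j\le J$,*

$$|t_j^3u_j-1|\le\tfrac15,\qquad|(A^mu)_j|\le(C/m)^m .$$

*Proof.* The first bound is immediate for $j=0$. For $j\ge1$ write $p_j(-z)e^{-\tau_jz}=\sum_nb_nz^n$, so that $b_0=1$. Since $|(1+\zeta)e^{-\zeta}|\le e^{|\zeta|^2/2}$ for complex $\zeta$, this function is bounded by $e^{V_j|z|^2/2}$. Cauchy's estimate with radius $\sqrt{n/V_j}$ gives $|b_n|\le(eV_j/n)^{n/2}$. Moreover,

$$u_j=\sum_{n\ge0}b_nF^{(n)}(t_j).$$

To see this, expand each $F^{(n)}(t_0+\tau_j)$ about $t_0$ and collect derivatives of equal order. The double series converges absolutely by the third bound in (7). The second bound in (7), together with (13), now gives

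$$|u_j-F(t_j)|\le t_j^{-3}\sum_{n\ge1}\big(C_1\sqrt{136e/K}\big)^n .$$

Fix $K$ so that the sum is at most $1/10$. The first claim follows from (7).

The polynomial identity $Ap=\lambda p$ gives $(A^mu)_j=\big(p_j(-\partial)(-\partial)^mF\big)(t_0)$. The coefficient of $z^n$ in $p_j(-z)$ lies between 0 and $\tau_j^n/n!\le m^{2n}/n!$. Using $(m+n)!\ge m!\,m^n$,

$$|(A^mu)_j|\le\sum_{n\ge0}\frac{m^{2n}}{n!}\frac{C_1^{m+n}}{(m+n)!}\le\frac{C_1^me^{C_1m}}{m!}\le(C/m)^m.\qquad\square$$

### B.4 REMOVING THE FAST COMPONENTS

Let $H=A_J$, and restrict $u$ to the indices below $J$. The weights satisfy

$$\sum_{j<J}\mu_j\le2^JJ^3\mu_0\le C^m\mu_0,\qquad\mu_0=\min_j\mu_j .\tag{14}$$

**Lemma 5.** *There are absolute constants $B$ and $S$ and a vector $w$, in the span of the eigenvectors of $H$ with eigenvalues at most $B/m$, such that*

$$0<w_j\le w_0\ \text{ and }\ (Hw)_j>0\quad\text{for all }j<J,\qquad(e^{-SH}w)_0\le w_0/4 .$$

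*Proof.* For $j<J-m$ we have $(H^mu)_j=(A^mu)_j$, since $A$ is tridiagonal. For $j\ge J-m$, the entry $(H^mu)_j$ involves only rows of $H$ with index $i\ge J-2m\ge J/2$, and their absolute row sums are at most $3/\delta_i\le24K/m$. Since $\|u\|_\infty\le1$, Lemma 4 gives $\|H^mu\|_\infty\le(C/m)^m$.

Let $h$ be the orthogonal projection of $u$, for the weights $\mu$, onto the eigenvectors with eigenvalues at most $B/m$. Then $\|u-h\|_\mu\le(m/B)^m\|H^mu\|_\mu$. By (14), $\|u-h\|_\infty\le(C/B)^m$ with $C$ independent of $B$. Fix $B=2C$. For large $m$ we have $2^{-m}\le m^{-6}/10\le t_j^{-3}/10$, so

$$\tfrac12t_j^{-3}\le h_j\le2t_j^{-3}\qquad(j<J).$$

Set $w=H^{-1}h$, which lies in the same span and has $Hw=h>0$. By (11), $0<(H^{-1})_{jl}\le(H^{-1})_{0l}$, so $0<w_j\le w_0$. Also $(H^{-1})_{0l}\ge\delta_l$, so (12) gives

$$w_0\ge\frac14\sum_{l<J}(t_{l+1}-t_l)\,t_l^{-3}\ge\frac14\int_{t_0}^{2t_0}t^{-3}dt=c .$$

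Since $\delta_{l+n}\le(n+1)^3\delta_l$, we have $\sum_i2^{-(i-l)_+}\delta_i\le Ct_{l+1}$. Using (11), (12) and $t_{l+1}\le Ct_l$,

$$(H^{-1}w)_0\le4\sum_{l<J}\delta_lh_l\sum_{i<J}2^{-(i-l)_+}\delta_i\le C\sum_{l<J}\frac{t_{l+1}-t_l}{t_{l+1}^2}\le C\int_{t_0}^\infty t^{-2}dt\le C .$$

The off-diagonal entries of $H$ are nonpositive, so $e^{-sH}$ has nonnegative entries for $s\ge0$. The function $s\mapsto(e^{-sH}w)_0$ is therefore nonnegative, and it is nonincreasing because its derivative is $-(e^{-sH}h)_0$. Its integral is $(H^{-1}w)_0\le C$, so it is at most $C/s$. Since $w_0\ge c$, a large absolute constant $S$ gives the last claim. □

### B.5 THE POPULATION

*Proof of Theorem 2.* Consider a chain in continuous time on the states $(j,y)$, with $0\le j<J$ and answer $y\in\{0,1\}$. It has two kinds of moves.

- The clock moves from $j$ to $i\ne j$ at rate $-H_{ji}w_i/w_j$, and the answer is kept.
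- At rate $(Hw)_j/w_j$ the answer is redrawn, and it equals 1 with probability $1/4$.

These rates are nonnegative by Lemma 5. Both kinds of moves satisfy detailed balance for the law under which $j$ has probability proportional to $\mu_jw_j^2$ and $y$ is an independent Bernoulli$(1/4)$ variable. Let $\mathcal L$ be the generator. Observing the chain at intervals of length $S$ gives the reversible operator $P=e^{S\mathcal L}$.

For a vector $\phi$ put $\hat\phi(j,y)=(\phi_j/w_j)(y-\frac14)$. Then

$$\mathcal L\hat\phi(j,y)=\Big[-\sum_i\frac{H_{ji}w_i}{w_j}\Big(\frac{\phi_i}{w_i}-\frac{\phi_j}{w_j}\Big)-\frac{(Hw)_j\phi_j}{w_j^2}\Big]\big(y-\tfrac14\big)=-\widehat{H\phi}(j,y).$$

In particular, $y-\frac14=\hat w$ is a sum of eigenfunctions of $P$ with eigenvalues $e^{-S\lambda}$, where $0<\lambda\le B/m$. Both coordinates of $\mathbf y$ are constants plus or minus $\hat w$. Hence $\sigma$ is supported on $[0,SB/m]$.

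From the state $(0,1)$, the probability of keeping the answer is

$$\frac14+\frac34\cdot\frac{(e^{-SH}w)_0}{w_0}\le\frac7{16}.$$

By $w_j\le w_0$ and (14), this state has probability at least $C^{-m}/4$. Predicting a departure there and copying elsewhere gains at least one eighth of that probability.

Finally, let $m$ be the larger of $\lceil SBT\rceil$ and the absolute constant required above. Then the curve is $T$-slow and $m\le CT$, which proves the lower bounds. The upper bound on the supremum is Theorem 1. □

## C PROOF FOR SECTION 6

Let $P^*$ be the transition operator of the reversed chain, which is the adjoint of $P$. Write $L^*=I-P^*$ and $\|f\|^2=\mathbb E|f|^2$.

**Lemma 6.** *For all $n\ge0$, $\|P^n\mathbf y-P^{*n}\mathbf y\|^2\le8n\mathcal I$.*

*Proof.* We use the subadditivity argument of Daskalakis & Pan (2017). Let $\mathcal I_n$ be the squared Hellinger distance between the laws of $(\theta_0,\dots,\theta_n)$ under $P$ and under $P^*$. Under both, $\theta_n$ has the stationary law, and given $\theta_n$ the earlier states are independent of $\theta_{n+1}$.

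Let $\alpha(\theta_n)$ and $\beta(\theta_n)$ be the Hellinger affinities between the two conditional laws of the earlier states and of $\theta_{n+1}$, respectively. Both lie in $[0,1]$, so

$$\mathcal I_{n+1}=\mathbb E(1-\alpha\beta)\le\mathbb E(1-\alpha)+\mathbb E(1-\beta)=\mathcal I_n+\mathcal I .$$

Thus $\mathcal I_n\le n\mathcal I$.

Given $\theta_0$, the quantity $|P^n\mathbf y-P^{*n}\mathbf y|$ is at most twice the total variation distance between the two conditional path laws. The square of that distance is at most twice their squared Hellinger distance, whose mean is $\mathcal I_n$. □

**Lemma 7.** *There are an absolute constant $c>0$ and a filter of weight $1/2$ with $\int\sqrt t\,|\nu|(dt)<\infty$ and $0\le q(x)\le xe^{-c/(2x)}$ for $x>0$.*

*Proof.* Let $q_1(x)=x^4e^{-1/x}/(1+x)^3$ and $r(x)=q_1(x)-x+4$. The function $r$ is analytic at infinity and vanishes there. On $\operatorname{Re}x>0$ we have $|e^{-1/x}|\le1$, so $r$ and $r''$ are bounded near zero in this half-plane. Both are therefore $O(1/(1+|x|))$ there and belong to its Hardy space $H^2$.

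By the Paley–Wiener theorem, $r$ is the Laplace transform of a real function $\rho$ with $\rho$ and $t^2\rho$ in $L^2(0,\infty)$. The Cauchy–Schwarz inequality gives $\int(1+\sqrt t)|\rho|\,dt<\infty$.

Thus $q_1$ is a filter whose measure has density $\rho$ and an atom of mass $-4$ at zero. Its total mass is $q_1(0^+)=0$. Take $q(x)=\beta q_1(x/\beta)$ with $\beta$ small enough for the weight to be $1/2$, and put $c=2\beta$. □

*Proof of Theorem 3.* With the filter of Lemma 7, put $v=q(L)\mathbf y$ and $v^*=q(L^*)\mathbf y$. By (2) and (4),

$$G\le\|v\|^2\le2\,\mathbb E\langle v,v^*\rangle+\|v-v^*\|^2 .$$

The power series of $q(1-z)$ has absolutely summable coefficients, and $\mathbb E\langle\mathbf y,P^n\mathbf y\rangle=a_n=\int(1-x)^nd\sigma$. Hence

$$\mathbb E\langle v,v^*\rangle=\mathbb E\langle\mathbf y,q(L)^2\mathbf y\rangle=\int q^2d\sigma\le\int x^2e^{-c/x}d\sigma .$$

Averaging the norm bound of Lemma 6 over a Poisson number of steps gives $\|e^{-tL}\mathbf y-e^{-tL^*}\mathbf y\|\le\sqrt{8t\mathcal I}$. Therefore

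$$\|v-v^*\|\le\sqrt{8\mathcal I}\,\Big(1+\int\sqrt t\,|\nu|(dt)\Big),$$

which proves the inequality.

For the example let $\epsilon=1/(2T)$. Let the pairs $(Z_t,W_t)$ be independent, with values $(1,1)$, $(1,0)$, $(0,1)$ and $(0,0)$ having probabilities $\epsilon/2$, $\epsilon/2$, $\epsilon/4$ and $1-5\epsilon/4$. Let $Y_0$ be an independent fair bit and $Y_{t+1}=Y_t+Z_t\bmod2$. Then $\theta_t=(Y_t,W_t)$ is a stationary Markov chain, and its curve $a_t=\frac12+\frac12(1-1/T)^t$ is $T$-slow.

The oracle predicts a departure exactly when $W_0=1$, so $G=\epsilon/2-\epsilon/4=(1-a_1)/4$. The laws $Q$ and $\tilde Q$ agree on all pairs of states with $W_0=W_1$. Hence $\mathcal I\le\Pr(W_0\ne W_1)\le3\epsilon/2=6G$. □
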